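# Early Stopping Can Make Sample Difficulty an Arbitrary Function of Sample Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. improve targeted adversarial transfer by aiming at samples to which an early-stopped model assigns low loss. Their explanation is that such samples lie in dense regions of the training set, where different models agree. We study how much of this can be guaranteed for gradient flow on smooth convex losses.

Replicating the samples of a region never increases the region's *cumulative* loss. We prove that, for two density levels, this is the only constraint up to uniform approximation. Any two continuous nonnegative learning curves that start at $\log 2$ and satisfy it are approximated by separable logistic regression in $\mathbb R^6$. If an arbitrarily short initial fraction of training is ignored, the margin curves of a sample at finitely many multiplicities can be prescribed independently, to any accuracy. Easy-sample screening can then select the sparsest sample of a class, while two suitably initialized models with zero training error disagree most at the densest.

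Finally, consider logistic regression from zero on $n$ samples in the unit ball. We show that one duplicate of a never-misclassified sample can raise its loss by order $\sqrt n$, and that this order is sharp. All our examples are worst-case constructions.

## 1 Introduction

Targeted adversarial perturbations transfer poorly between models, so the point at which they aim matters. Gao et al. [1] propose to aim at the *High-Sample-Density Regions* (HSDR) of the target class. To avoid estimating a density, they select samples that have small loss and small input gradient under an early-stopped model.

Their justification is an upper bound on the local empirical risk that improves with the local density [1, Theorem 2]. To conclude that a denser region has lower risk, one needs a comparison of the risks themselves. We ask how far the bound can be strengthened in this direction.

**Findings and arguments.** We choose a setting that favours such a comparison. The loss is convex, and we change the density of one region by replicating its samples while leaving everything else fixed.

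A short convexity argument gives a comparison for the loss integrated over training time. Our main result is its converse: the integrated inequality describes exactly which pairs of learning curves can be approximated. The loss at a single checkpoint, which is what [1] uses, obeys no monotonicity at all. Extra copies of a sample leave a trace in coordinates that the sample does not use, and the other samples can later turn this trace against it.

This behaviour depends on stopping early. For global minimizers of a regularized objective, upweighting a term never increases that term, whatever the model. To see this, add the two optimality inequalities.

**Related works.** Several analyses show that frequent data are learned sooner in particular settings. Basri et al. [2] treat the neural tangent kernel with non-uniform inputs, and Tsiolis et al. [3] treat a multiclass logistic model with unequal class priors. Francazi et al. [4] and Bachoc et al. [5] show how a majority delays the learning of a minority. We ask the reverse question, namely how much a group can lose by becoming more frequent.

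Scores accumulated over training were studied empirically by Jiang et al. [6], and Ravikumar et al. [7] relate cumulative sample loss to memorization. Stability analyses [8, 9] bound the size of the change caused by one sample. Our bound concerns a change in the harmful direction at that same sample, and we match it with an example. We are not aware of an earlier characterization or sharp bound for this effect.

Our upper bounds use standard inequalities for convex gradient flows [10]. Building a convex function around prescribed data is the idea behind convex interpolation [11] and the realization of self-contracted curves [12]. Storing information about the training set in spare coordinates appears in lower bounds for stochastic convex optimization [13]. Here one fixed separable logistic dataset must produce several prescribed curves, one for each multiplicity.

Our contributions are the following.

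- For two density levels and zero initialization, we characterize the pairs of local learning curves that logistic regression can approximate uniformly (Section 2.1).
- After a short burn-in, we show that difficulty and output consistency can depend arbitrarily on finitely many density levels, and that the screening rule of [1] can be exactly reversed (Section 2.2).
- For logistic regression from zero in the unit ball, we determine the order of the largest harm that duplicates can do to a never-misclassified sample (Section 2.3).

## 2 Main conclusions

We consider binary classification. A *sample* $x$ is an input multiplied by its label $\pm1$. Its *margin* is $\langle w,x\rangle$ and its loss is $\ell(\langle w,x\rangle)$, where
$$\ell(s)=\log(1+e^{-s}),\qquad \sigma(s)=\frac1{1+e^{-s}},\qquad \ell'(s)=-\sigma(-s).$$
A finite multiset of samples is *separable* if some $w$ makes all its margins positive. Norms are Euclidean.

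**Definition 1 (Density family).** Let $S$ be a finite multiset of background samples and $B$ a nonempty finite multiset, called the region. The training set $S+mB$ contains $S$ and $m$ copies of $B$. The local empirical risk, the total loss and the training flow are
$$R_B(w)=\frac1{|B|}\sum_{x\in B}\ell(\langle w,x\rangle),\qquad L_m(w)=\sum_{x\in S}\ell(\langle w,x\rangle)+m|B|R_B(w),\qquad \dot w_m=-\nabla L_m(w_m).$$
Unless stated otherwise, $w_m(0)=0$.

Only the products of inputs and labels matter, so we may give $B$ the target label and $S$ the other label. The local sample density [1, Definition 1] of a ball containing $B$ is then proportional to $m$. Equal times correspond to equal numbers of epochs at the same learning rate and batch size. Section 4 treats discrete steps.

### 2.1 The Exact Relation between Local Density and Local Risk

We begin with the comparison that does hold.

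**Theorem 1 (Cumulative risk is monotone in density).** *For $0\le a<b$ and $T>0$,*
$$\int_0^T\big[R_B(w_a(t))-R_B(w_b(t))\big]\,dt\ \ge\ \frac{\|w_a(T)-w_b(T)\|^2}{2(b-a)|B|}\ \ge\ 0 .$$
*This holds for any common initialization and any convex per-sample losses with Lipschitz gradients.*

Theorem 1 is elementary. The next theorem shows that it captures every constraint on the two curves that survives uniform approximation.

**Theorem 2 (Characterization of learning curves).** *Fix integers $0\le a<b$. Let $g_a,g_b:[0,1]\to[0,\infty)$ be continuous, with $g_a(0)=g_b(0)=\log2$. The following are equivalent.*

1. *$\int_0^t g_b\le\int_0^t g_a$ for every $t\in[0,1]$.*
2. *For every $\varepsilon>0$ there are $T>0$ and $S,B$ in the unit ball of $\mathbb R^6$, with $S+B$ separable, such that*
$$|R_B(w_m(tT))-g_m(t)|\le\varepsilon\qquad\text{for all }t\in[0,1],\ m\in\{a,b\}.$$

*In (2), the region can consist of copies of two points whose distance is at most $\varepsilon$ times their norms.*

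**Remark.** The denser region can have the larger risk for almost the whole run, by any fixed factor, provided that it was sufficiently ahead earlier. The amount that it can fall behind, measured by area, is exactly the amount by which it was ahead.

### 2.2 Difficulty and Consistency of Early-Stopped Models

An early-stopped model does not display the beginning of its training. Once that part is ignored, we can control any finite number of densities, and two initializations, at once.

**Theorem 3 (Arbitrary dependence on density).** *Let $M\ge1$ and $\delta,\varepsilon\in(0,1)$. Let $h_{m,i}:[\delta,1]\to\mathbb R$ be continuous, for $0\le m\le M$ and $i\in\{0,1\}$.*

*There are $x$ and $S$ in the unit ball of $\mathbb R^5$ with $S+\{x\}$ separable, a time $T>0$, and initializations $w^{(0)}=0$ and $w^{(1)}$ with the following property. For all $m$, $i$ and $t\in[\delta,1]$, the flow $w_{m,i}$ on $S+m\{x\}$ started at $w^{(i)}$ satisfies*
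$$|\langle w_{m,i}(tT),x\rangle-h_{m,i}(t)|\le\varepsilon$$
*and classifies all of $S$ correctly.*

For example, for each $M$ there is a dataset in which, throughout the last 99% of training, $x$ is classified correctly exactly when its multiplicity $m\le M$ is prime.

We can also compare regions within a single training run. The screening rule [1, Algorithm 2] keeps the samples whose loss and input-gradient norm are both strictly below the $q$-th smallest values in their class. The ImageNet experiments of [1] use $q=2$.

**Corollary 1 (Reversal of easy-sample screening).** *For $M\ge2$ and $\delta\in(0,1)$, there is a separable dataset in $\mathbb R^{5M}$ whose target class consists of $m$ copies of a point $x_m$, for $m=1,\dots,M$. Apart from these multiplicities, the dataset is symmetric under permuting the $x_m$. There are also two initializations and $T>0$ such that, at every stopping time in $[\delta T,T]$:*

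1. *Both models have zero training error.*
2. *The first model's loss and input-gradient norm at $x_m$ increase strictly with $m$. Screening with $q=2$ therefore keeps only the isolated sample $x_1$.*
3. *The gap between the two predicted probabilities at $x_m$ increases strictly with $m$.*

*In contrast, the cumulative loss at $x_m$ is nonincreasing in $m$ for each model.*

**Remark.** These examples satisfy Assumptions 1–4 of [1] on any bounded sets of parameters and inputs, with constants depending on the example. Smoothness and bounded gradients are immediate. The samples within each region have positive inner products, so each of their loss gradients has positive inner product with $\nabla R_B$. Compactness then gives the alignment and Polyak–Łojasiewicz conditions. Those assumptions alone therefore cannot yield a comparison between densities at a checkpoint.

### 2.3 The Largest Harm Caused by Duplicates

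Theorems 2 and 3 place no limit on the size of the dataset. We now fix the size and the training time.

**Theorem 4 (Sharp cost of duplication).** *Let $B=\{x\}$, let all samples lie in the unit ball, and start from zero. Suppose that $S+(a+k)B$ has at most $n$ samples, where $k\ge1$. Put $Q=\min\{n/k,\ kT\}$.*

1. *If $\langle w_a(t),x\rangle\ge0$ for all $t\le T$, then*
$$R_B(w_{a+k}(T))-R_B(w_a(T))\le2\sqrt Q .$$
2. *There are absolute constants $c,Q_0>0$ such that, for all $n,k,T$ with $Q\ge Q_0$, the following holds for some separable example with $a=k$ and eight distinct points in $\mathbb R^5$. The loss $R_B(w_k(t))$ decreases strictly to zero on $[0,\infty)$, whereas*
$$\langle w_{2k}(T),x\rangle\le-c\sqrt Q .$$

**Remark.** In part 2 the loss rises by at least $c\sqrt Q-\log2$, so the two parts match in order. Take $k=1$ and $T\ge n$. A sample whose loss improves at every moment becomes misclassified after one duplication, and its true label receives probability $e^{-\Omega(\sqrt n)}$. Our constant $c$ is very small, and we have not optimized it.

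## 3 Construction Strategy

Theorems 2 and 3 are proved in two steps. We first design a time-dependent convex objective, and then replace it by a fixed dataset.

**Recording the density.** The background couples the margin of the region to a spare coordinate, so that different multiplicities move this coordinate by different amounts. If the displacement is large, a weak coupling can later read it and steer the margin without erasing it.

**Removing the dependence on time.** Call a potential on $[0,1]\times\mathbb R^d$ *admissible* if, up to a function of $t$ alone,
$$\Phi_t(z)=\langle\alpha(t),z\rangle+\langle\beta(t),z\rangle^2+\sum_{j=1}^Jq_j(t)e^{-\langle v_j,z\rangle},$$
where $\alpha,\beta,q_j$ are bounded and measurable and $q_j\ge0$. Three extra coordinates, used as clocks, suffice to simulate any such potential.

**Lemma 1 (Simulation by a fixed dataset).** *Let $B\subset\mathbb R^d$ be separable, let $\Phi$ be admissible, and let $\Lambda,\varepsilon>0$ and $\delta\in(0,1)$. Suppose that finitely many integers $m_\nu\ge0$ and Lipschitz curves $z_\nu$ satisfy*
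$$\int_0^1\|\dot z_\nu+\nabla\Phi_t(z_\nu)+m_\nu\Lambda\nabla R_B(z_\nu)\|\,dt<\varepsilon. \tag{1}$$
*Pad the samples of $B$ with three zeros, and put $T=\Lambda/|B|$.*

*Then there is a finite multiset $S\subset\mathbb R^{d+3}$, with $S+B$ separable, such that the flow on $S+m_\nu B$ started at $(z_\nu(0),0)$ has two properties for every $\nu$. Its first $d$ coordinates at time $tT$ are within $\varepsilon$ of $z_\nu(t)$ for all $t\in[0,1]$. All samples of $S$ have positive margin during $[\delta T,T]$.*

Multiplying all samples by $s>0$ replaces a trajectory $w(t)$ by $w(s^2t)/s$, which only changes the time scale of the margins. We can therefore move any example into the unit ball at the end.

## 4 Discrete Training

Consider steps of size $\eta_j$ on the mean loss of $n$ samples. The iterate $w^j$ corresponds to time $t_j=n^{-1}\sum_{i<j}\eta_i$ of the flow $w$ with the same initialization. The following estimates are of a standard type (compare [14]).

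**Proposition 1.** *Let all samples lie in the unit ball.*

1. *For SGD with independent uniform mini-batches of any size,*
$$\mathbb P\Big(\sup_j\|w^j-w(t_j)\|\ge\varepsilon\Big)\le2\varepsilon^{-2}\sum_j\eta_j^2 .$$
2. *For full-batch gradient descent from zero with constant step $\eta\le4$, we have $\|w^j-w(t_j)\|\le\eta/2$ for all $j$.*

The examples of Theorems 2 and 3 and the reversals in Corollary 1 therefore persist under mini-batch SGD with high probability. This covers constant steps $\eta$ and steps $\eta/j$, when $\eta$ is small enough for the example.

For Theorem 4, take $k=1$ and $T=n$. Gradient descent with step size 1 reaches a margin of $-\Omega(\sqrt n)$ within $n^2$ steps. Without the duplicate, the symmetry used in Appendix A.5 makes the margin increase at every step.

## 5 Conclusion

For smooth convex losses, raising the density of a region by replication controls its cumulative loss, but it does not order the losses at an early-stopping checkpoint. A proof that easy samples lie in HSDR must therefore use more about the data than the four assumptions of [1]. Our worst-case examples do not contradict the experiments of [1]. They suggest screening by cumulative loss, although we prove its monotonicity only in the convex case. We have not characterized complete learning curves, including the burn-in, for three or more densities.

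# Supplementary Material

## A Proofs

We use two standard facts.

**Lemma 2.** *Let $L\ge0$ be convex with Lipschitz gradient, and let $\dot w=-\nabla L(w)$. For every Lipschitz curve $\bar w$ with $\bar w(0)=w(0)$,*
$$\|w(t)-\bar w(t)\|\le\int_0^t\|\dot{\bar w}+\nabla L(\bar w)\|\,ds .$$
*Moreover, $\|\dot w(T)\|^2\le L(w(0))/T$.*

*Proof.* Monotonicity of $\nabla L$ gives $\frac{d}{dt}\frac12\|w-\bar w\|^2\le\|w-\bar w\|\,\|\dot{\bar w}+\nabla L(\bar w)\|$, which proves the first claim. It also shows that $\|w(t+s)-w(t)\|$ is nonincreasing in $t$, and hence so is $\|\dot w\|$. The second claim follows from $\int_0^T\|\dot w\|^2\le L(w(0))$. ∎

We call the integrand in Lemma 2, or in (1), the *residual*.

Let $\varphi$ be the inverse of $p\mapsto p+e^p-1$. Then $\varphi(0)=0$ and $\varphi'=\sigma(-\varphi)$. Also $\varphi(t)\sim\log t$ as $t\to\infty$, and $\varphi(t)=t/2-t^2/16+O(t^3)$ as $t\to0$.

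### A.1 Proof of Theorem 1

By convexity,
$$\begin{aligned}\frac{d}{dt}\frac12\|w_a-w_b\|^2&=\langle\nabla L_a(w_a),w_b-w_a\rangle+\langle\nabla L_b(w_b),w_a-w_b\rangle\\&\le L_a(w_b)-L_a(w_a)+L_b(w_a)-L_b(w_b)\\&=(b-a)|B|\,\big(R_B(w_a)-R_B(w_b)\big).\end{aligned}$$
Integrate over $[0,T]$. ∎

### A.2 Proof of Lemma 1

Steps 1–3 replace $\Phi$ by other potentials. Each replacement changes the gradient along the finitely many bounded curves $z_\nu$ by an arbitrarily small amount in $L^1[0,1]$. The strict inequality (1) is therefore preserved.

*Step 1: exponentials.* Approximate $\alpha$ and $\beta$ by simple functions. For fixed vectors $\alpha,\beta$, as $\theta\downarrow0$,
$$\nabla\big[\theta^{-1}e^{\theta\langle\alpha,z\rangle}\big]\to\alpha,\qquad \nabla\big[\theta^{-2}(e^{\theta\langle\beta,z\rangle}+e^{-\theta\langle\beta,z\rangle})\big]\to2\langle\beta,z\rangle\beta$$
uniformly on bounded sets. So we may assume that only exponential terms occur.

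Each $q_j\ge0$ is an $L^1$ limit of finite positive combinations of Gaussians, by convolution and discretization. We may thus take
$$\Phi_t(z)=\sum_j\exp\big(-\langle v_j,z\rangle-P_j(t)\big),$$
a finite sum in which the $P_j$ are quadratic polynomials.

*Step 2: logistic losses.* As $K\to\infty$, $e^K\ell'(s+K)\to-e^{-s}$ locally uniformly. Replace $\Phi_t$ by
$$e^K\sum_j\ell\big(\langle v_j,z\rangle+K+P_j(t)\big).$$
Choose $K$ large, with $e^K/T$ an integer, so that $K+P_j(0)>0$ and
$$\langle v_j,z_\nu(t)\rangle+K+P_j(t)>1+(\|v_j\|+1)\varepsilon\qquad\text{for all }j,\nu,t. \tag{2}$$

*Step 3: clocks.* For an integer $\omega$, put $(r_1,r_2,r_3)=(\omega,1/\omega,2/\omega)$ and $c_i(t)=\varphi(r_it)$. As $\omega\to\infty$,
$$\frac{c_1(t)}{\varphi(\omega)}\to1,\qquad 2\omega c_2(t)\to t,\qquad 8\omega^2\big(2c_2(t)-c_3(t)\big)\to t^2,$$
uniformly on compact subsets of $(0,1]$. Hence there are $\psi_j\in\mathbb R^3$, with positive first coordinate, such that $\langle\psi_j,c(t)\rangle\to K+P_j(t)$ in the same sense.

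Since $|\ell'|\le1$, dominated convergence lets us replace $K+P_j(t)$ by $\langle\psi_j,c(t)\rangle$. Fix $\omega$ so large that these also differ by less than 1 on $[\delta,1]$.

*Step 4: the dataset.* Take $D$ large, with $D^2/(\omega T)$ an integer. Let $S$ contain

- $e^K/T$ copies of $(v_j,\psi_j/D)$ for each $j$;
- $r_iD^2/T$ copies of $(0,e_i/D)$ for $i=1,2,3$.

The curve $t\mapsto w(tT)$ is the gradient flow of $TL_{m_\nu}$. Compare it with $\bar w_\nu=(z_\nu,Dc)$. In the first $d$ coordinates, the residual is that of (1) for the potential of Step 3.

In clock coordinate $i$, the clock samples give velocity $r_iD\sigma(-c_i)=D\dot c_i$ exactly. The residual in the clock coordinates thus comes only from the other samples, and is at most $e^K\sum_j\|\psi_j\|/D$. For large $D$, Lemma 2 gives $\|w(tT)-\bar w_\nu(t)\|<\varepsilon$.

Let $t\ge\delta$ and $D\ge\max_j\|\psi_j\|$. By (2), the samples $(v_j,\psi_j/D)$ have positive margin. The clock samples have margin at least $\varphi(r_i\delta)-\varepsilon/D$, which is positive for large $D$.

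Finally, if $w_B$ separates $B$, then $(w_B,A,1,1)$ separates $S+B$ for large $A$. ∎

### A.3 Proof of Theorem 2

If statement 2 holds, Theorem 1 gives $\int_0^tg_b\le\int_0^tg_a+2\varepsilon$ for every $\varepsilon>0$. We prove the converse.

*Step 1: regularization.* Extend $g_m$ by $\log2$ to negative times, and let
$$\bar g_m(t)=\frac1\delta\int_\delta^{2\delta}g_m(t-s)\,ds .$$
Averaging preserves the cumulative inequality. The functions $\bar g_a+2\delta(t-\delta)_+$ and $\bar g_b+\delta(t-\delta)_+$ converge uniformly to $g_a$ and $g_b$ as $\delta\downarrow0$.

We may therefore assume that $g_a,g_b$ are Lipschitz, are bounded below by some $c_0>0$, and equal $\log2$ on $[0,\delta]$. Their difference $\Delta=g_a-g_b$ then satisfies
$$|\Delta(t)|\le C(t-\delta)_+,\qquad\int_0^t\Delta\ge\frac\delta2(t-\delta)_+^2 . \tag{3}$$

*Step 2: the region.* In $\mathbb R^3$, let $B$ consist of $N-1$ copies of $N^2e_1$ and one copy of $N^2e_1+Ne_2$. The relative distance of these two points is at most $1/N$.

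Choose $\lambda_0>0$ with $\ell(\lambda_0)\le c_0/2$, and put
$$\lambda(t)=\lambda_0\min\{t/\delta,1\},\qquad\gamma_m=g_m-\ell(\lambda).$$
Then $\gamma_m\ge0$ and $\gamma_m(0)=0$, and $\gamma_m\ge c_0/2$ on $[\delta,1]$. Define
$$z_a=(\lambda/N^2,-\gamma_a,0),\qquad z_b=(\lambda/N^2,-\gamma_b,y),$$
where $y$ is chosen in Step 3. Since $|\ell(s)-(-s)_+|\le\log2$,
$$R_B(z_m)=\Big(1-\frac1N\Big)\ell(\lambda)+\frac1N\ell(\lambda-N\gamma_m)=g_m+O(1/N)$$
uniformly in $t$.

*Step 3: the spare coordinate.* Put
$$s_m=-\partial_2R_B(z_m)=\sigma(N\gamma_m-\lambda),\qquad I=(bs_b-as_a)\Delta .$$
As $N\to\infty$, $s_m\to1$ uniformly on $[\delta,1]$. By (3), we can fix $N\ge1/\varepsilon$ such that $|R_B(z_m)-g_m|\le\varepsilon/2$ and $\int_0^tI\ge\frac\delta4(t-\delta)_+^2$. Now set
$$y(t)=\Big(2\Lambda\int_0^tI-\Delta(t)^2\Big)^{1/2}.$$
For large $\Lambda$, the expression in parentheses is at least $(t-\delta)_+^2$. It vanishes on $[0,\delta]$, and its derivative is $O((t-\delta)_+)$. So $y$ is Lipschitz and $y(0)=0$.

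Let $f_m=-\dot z_m-m\Lambda\nabla R_B(z_m)$, the gradient that the background must supply. Since $z_a-z_b=(0,-\Delta,-y)$ and $\partial_3R_B=0$, almost everywhere
$$\langle f_a-f_b,z_a-z_b\rangle=-\frac12\frac{d}{dt}(\Delta^2+y^2)+\Lambda I=0. \tag{4}$$

*Step 4: the potential.* For $\theta>0$, take the admissible potential
$$\Phi_t(z)=\langle f_a,z\rangle+\frac{\langle f_b-f_a,z-z_a\rangle^2}{2\theta^2}.$$
The curve $z_a$ solves $\dot z=-\nabla\Phi_t(z)-a\Lambda\nabla R_B(z)$ exactly. Let $\tilde z_b$ solve the same equation with $b$ in place of $a$, starting from 0. It exists and is Lipschitz, because the field is Lipschitz in $z$ with bounded measurable coefficients.

By (4), the quantity $s=\langle f_b-f_a,\tilde z_b-z_a\rangle$ also equals $\langle f_b-f_a,\tilde z_b-z_b\rangle$. Monotonicity of $\nabla R_B$ gives
$$\frac{d}{dt}\frac12\|\tilde z_b-z_b\|^2\le-\langle\nabla\Phi_t(\tilde z_b)-f_b,\tilde z_b-z_b\rangle=s-\frac{s^2}{\theta^2}\le\frac{\theta^2}4 .$$
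Thus $\|\tilde z_b-z_b\|\le\theta$.

Apply Lemma 1 to $z_a$ and $\tilde z_b$ with tolerance $\theta$. The first three coordinates of the resulting flows in $\mathbb R^6$ are within $2\theta$ of $z_a$ and $z_b$. Since $R_B$ is Lipschitz, a small $\theta$ gives statement 2 after rescaling into the unit ball. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

By approximation, we may assume that the $h_{m,i}$ are Lipschitz. Work in $\mathbb R^2$ with coordinates $(u,y)$ and $x=e_1$, so that $u$ is the margin. Index the runs by $\nu=2m+i\in\{0,\dots,2M+1\}$, and put $t_1=\delta/3$.

We construct an admissible potential and curves satisfying (1), with $u_\nu=h_{m,i}$ on $[\delta,1]$. The parameter $\Lambda\ge1$ is chosen at the end.

*Writing the index, on $[0,t_1]$.* Take $\Phi=K\Lambda(u+y)+\frac12(u-y)^2$. Put
$$E(t)=\frac{1-e^{-2t}}2,\qquad\mu=\frac{t_1-E(t_1)}4>0,\qquad y_0=\frac{\mu}{1-E(t_1)}\le1,$$
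and define
$$u_\nu=\Lambda\Big[-Kt+\frac m2(t+E)+iy_0E\Big],\qquad y_\nu=\Lambda\Big[-Kt+\frac m2(t-E)+iy_0(1-E)\Big].$$
These curves start at $(0,i\Lambda y_0)$ and solve
$$\dot u=-K\Lambda-(u-y)+m\Lambda,\qquad\dot y=-K\Lambda+(u-y).$$
Their residual is therefore $m\Lambda\sigma(u_\nu)$. Since $E\le t$, we have $u_\nu\le-(K-M-1)\Lambda t$. The integral of the residual is thus at most $M/(K-M-1)$ when $K>M+1$. Fix $K$ so that this is less than $\varepsilon$. At the end of this interval,
$$y_\nu(t_1)=-K\Lambda t_1+\nu\mu\Lambda .$$
The residual will be zero from now on.

*Resetting the margin, on $[t_1,2t_1]$.* Take $\Phi=K'u^2/2$ and follow the exact dynamics $\dot u=-K'u+m\Lambda\sigma(-u)$, $\dot y=0$. If $K'$ is large enough in terms of $\Lambda$, then
$$|u_\nu(2t_1)|\le|u_\nu(t_1)|e^{-K't_1}+M\Lambda/K'\le1 .$$

*Reading the index, on $[2t_1,1]$.* Let $u_\nu$ move linearly to $h_{m,i}(\delta)$ during $[2t_1,\delta]$, and then follow $h_{m,i}$. The background must supply the velocity
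$$P_\nu=\dot u_\nu-m\Lambda\sigma(-u_\nu).$$
Both $u_\nu$ and $P_\nu/\Lambda$ are bounded independently of $\Lambda$. Put
$$\xi(y)=\exp\frac{y+K\Lambda t_1}{\mu\Lambda},\qquad\Phi_t(u,y)=\frac\Lambda{\theta^2}\sum_{j=0}^{2M+1}\big(e^{\theta u}+q_j(t)e^{-\theta u}\big)\xi(y)^j,$$
and write $\xi_\nu=\xi(y_\nu)$. The conditions $-\partial_u\Phi_t(u_\nu,y_\nu)=P_\nu$ read
$$\sum_jq_j\xi_\nu^j=e^{2\theta u_\nu}\sum_j\xi_\nu^j+\theta e^{\theta u_\nu}\frac{P_\nu}\Lambda,\qquad 0\le\nu\le2M+1. \tag{5}$$

At time $2t_1$ we have $\log\xi_\nu=\nu$. Consider the compact box
$$\Xi=\{(\xi_\nu):|\log\xi_\nu-\nu|\le1/3\text{ for all }\nu\}.$$
On $\Xi$, the system (5) is a Vandermonde system with uniformly bounded inverse. Its solution is $q_j=1+O(\theta)$, uniformly in $t$, in $\Lambda$ and over $\Xi$. Fix $\theta>0$, independently of $\Lambda$, so that every $q_j$ lies in $[1/2,2]$.

Substitute this solution into the remaining equations,
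$$\dot y_\nu=-\partial_y\Phi_t(u_\nu,y_\nu)=-\frac1{\mu\theta^2}\sum_jj\big(e^{\theta u_\nu}+q_je^{-\theta u_\nu}\big)\xi_\nu^j .$$
This is a closed system for the vector $(y_\nu)$. While $(\xi_\nu)\in\Xi$, its right side is measurable in $t$, Lipschitz in $(y_\nu)$, and bounded independently of $\Lambda$. Hence each $\log\xi_\nu$ changes by $O(1/\Lambda)$. For large $\Lambda$, the solution exists up to time 1 and stays in $\Xi$.

Evaluated along this solution, the $q_j$ are positive bounded functions of $t$ alone. So $\Phi$ is admissible, and all the curves have zero residual on this interval. Lemma 1 and rescaling complete the proof of Theorem 3. ∎

*Proof of Corollary 1.* Apply Theorem 3 with $h_{m,0}=M+1-m$, $h_{m,1}=M+1$ and small $\varepsilon$. Place $S+m\{x\}$ in the $m$-th of $M$ orthogonal copies of $\mathbb R^5$, and let $x_m$ be the copy of $x$ there. Give the $x_m$ the target label and all other samples the other label. Initialize every block of model $i$ at $w^{(i)}$.

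The blocks evolve independently, so all margins are positive during $[\delta T,T]$. The loss $\ell(\langle w,x_m\rangle)$ and the input-gradient norm $\sigma(-\langle w,x_m\rangle)\|w\|$ are strictly decreasing functions of the margin, which gives item 2. The probability gaps are arbitrarily close to $\sigma(M+1)-\sigma(M+1-m)$, which gives item 3. The last assertion is Theorem 1 applied to two blocks. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Put $b=a+k$ and $D=\|w_a(T)-w_b(T)\|$. Since $R_B(w_a)\le\log2$ on $[0,T]$, Theorem 1 gives $D^2\le2kT\log2$. As $R_B$ is 1-Lipschitz, the increase in loss is at most $2\sqrt{kT}$.

At time $T$, convexity also gives
$$L_b(w_b)\le L_b(w_a)+D\|\dot w_b\|,\qquad L_a(w_a)\le L_a(w_b)+D\|\dot w_a\|.$$
Add these inequalities, and bound both speeds by $\sqrt{n\log2/T}$ using Lemma 2. This yields
$$k\big(R_B(w_b)-R_B(w_a)\big)\le\sqrt8\,(\log2)\sqrt{nk}\le2\sqrt{nk}.$$
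Together the two bounds prove part 1.

**Lower bound.** We first construct an example with $k=1$ and norms at most 2.

*Step 1: a clock that returns to zero.* Let $\chi(r)=\frac12\varphi(4r)-\varphi(r)$. Then $\chi(0)=0$, $\chi'(0)=\frac12$ and $\chi(r)\to-\infty$. Let $r_*$ be its first positive zero, and put $p=\varphi(r_*)$.

The equation $\varphi(4r_*)=2p$ says that $p$ is a zero of $e^{2p}-4e^p-2p+3$. This function vanishes at 0 and is strictly convex on $[0,\infty)$, so its derivative at $p$ is positive. Thus $e^{2p}-2e^p-1>0$, which gives
$$\chi'(r_*)=\frac2{1+e^{2p}}-\frac1{1+e^p}<0 .$$
Since also $|\chi'|\le1$, there is an absolute constant $c_1\in(0,1]$ with
$$c_1\min\{r,r_*-r\}\le\chi(r)\le r_*-r\qquad(0\le r\le r_*). \tag{6}$$

*Step 2: the dataset.* Fix an integer $V\ge16000/c_1$. For a large integer $\tau$, put
$$t_*=r_*\tau,\qquad\kappa=\frac1{10\sqrt{t_*}},\qquad h=\kappa t_*=\frac{\sqrt{t_*}}{10}.$$
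Use coordinates $(u,y,v,s_1,s_2)$ and the following samples, with $x=x_+$.

| Sample | Vector | Copies |
|---|---|---|
| $x_+$ | $(1,\kappa,\kappa,0,0)$ | 1 or 2 |
| $x_-$ | $(-1,-\kappa,\kappa,0,0)$ | 1 |
| $p_\pm$ | $(\pm1,0,\kappa,0,0)$ | 1 each |
| $\zeta_+$ | $(1,1,0,1,-1)$ | 5 |
| $\zeta_-$ | $(-1,-1,0,1,-1)$ | 5 |
| clocks | $2e_4/(V\tau)$ and $e_5/(V\tau)$ | $V^2\tau$ each |

The vector $(0,0,1,2,1)$ separates the data.

With one copy of $x_+$, the dataset is invariant under $(u,y)\mapsto(-u,-y)$, so $u=y=0$ at all times. The margin of $x_+$ is then $\kappa v=\varphi(4\kappa^2t)$, which increases strictly to infinity. From now on there are two copies of $x_+$.

*Step 3: the flow without $\zeta_\pm$.* Write $Y=\kappa y$ and $W=\kappa v$. The samples $x_\pm,p_\pm$ contribute $F_1+F_2$ to $\dot u$ and $\kappa F_1$ to $\dot y$, where
$$F_1=2\sigma(-u-Y-W)-\sigma(u+Y-W),\qquad F_2=\sigma(-u-W)-\sigma(u-W).$$
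Suppose that $|Y|,|W|\le0.06$. Since $\sigma$ is $\frac14$-Lipschitz, $F_1$ is within $0.09$ of $3\sigma(-u)-1$, and $F_2$ is within $0.03$ of $2\sigma(-u)-1$. Therefore
$$2F_1-3F_2\ge\tfrac12,\qquad F_1+F_2>0\ \text{ if }u\le0,\qquad F_1+F_2<0\ \text{ if }u\ge1. \tag{7}$$

Let $\bar w$ be the flow with $\zeta_\pm$ removed. Along it, $|\dot y|\le2\kappa$ and $0\le\dot v\le5\kappa$. So $|Y|\le0.02$ and $|W|\le0.05$ on $[0,t_*]$, and (7) applies. In particular $\bar u\in[0,1]$.

We also have $5\dot{\bar y}/\kappa=(2F_1-3F_2)+3\dot{\bar u}$. Integrating gives $\bar y\ge\kappa t/10$. The clocks can be solved exactly, so on $[0,t_*]$,
$$\frac{\kappa t}{10}\le\bar u+\bar y\le1+2\kappa t,\qquad\bar s_1-\bar s_2=V\tau\chi(t/\tau). \tag{8}$$

*Step 4: comparison with the full flow.* The margins of $\zeta_\pm$ are $s_1-s_2\pm(u+y)$. There are ten such samples, each of norm 2. The residual of $\bar w$ in the full flow is therefore at most $20\sigma(\bar u+\bar y-\bar s_1+\bar s_2)$.

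Put $t_1=t_*-4h/(c_1V)$. By (6) and (8), the integral of the residual is bounded as follows.

- On $[0,t_*/2]$ it is at most $20e/(c_1V-2\kappa)<1/2$.
- On $[t_*/2,t_1]$ it is at most $20t_*e^{1-2h}$, which tends to 0 as $\tau\to\infty$.
- On $[t_1,t_*]$ it is at most $80h/(c_1V)\le h/200$.

For large $\tau$, Lemma 2 shows that the full flow $w$ satisfies
$$\|w(t_1)-\bar w(t_1)\|\le1,\qquad\|w-\bar w\|\le h/100\quad\text{on }[0,t_*]. \tag{9}$$

*Step 5: the drop in margin.* On $[t_1,t_*]$, (8) gives $\bar u+\bar y\ge0.05h$. By (9), the full flow has $u+y>0$ and $|Y|,|W|\le0.06$ there. So $\zeta_+$ has a larger margin than $\zeta_-$, and their joint contribution to $\dot u$ is negative. Since $u(t_1)\le2$, (7) gives $u\le2$ on $[t_1,t_*]$.

Let $t_2=t_*-h/(100V)$, which exceeds $t_1$. On $[t_2,t_*]$, (6) gives $0\le\bar s_1-\bar s_2\le0.01h$. By (9),
$$\langle w,\zeta_+\rangle\ge0.03h,\qquad\langle w,\zeta_-\rangle\le-0.02h .$$
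For large $\tau$, these samples thus contribute at most $-4$ to $\dot u$. As $F_1+F_2\le3$, we obtain $\dot u\le-1$ on $[t_2,t_*]$. Hence
$$\langle w(t_*),x_+\rangle=u+Y+W\le3-\frac h{100V}\le-c'\sqrt\tau$$
for an absolute constant $c'>0$ and all large $\tau$.

*Step 6: general $n,k,T$.* Take $\tau=\lfloor Q/(17V^2+4r_*)\rfloor$, which is large when $Q\ge Q_0$. Replicate the whole dataset $k$ times. This multiplies the speed of the flow by $k$ and gives at most $k(2V^2\tau+15)\le n$ samples.

Then multiply all samples by $\sqrt{t_*/(kT)}\le\frac12$. They now lie in the unit ball, and their margins at time $T$ equal the original margins at time $t_*$. Since $\tau$ is of order $Q$, part 2 follows. ∎

### A.6 Proof of Proposition 1

Let $f$ be the mean loss, and rescale time so that $\dot w=-\nabla f(w)$. During step $j$, interpolate the iterates by $\bar w=w^j-rg_j$ for $0\le r\le\eta_j$, where $g_j$ is the mini-batch gradient. Then
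$$\frac{d}{dr}\frac12\|\bar w-w\|^2=-\langle g_j-\nabla f(w),w^j-w\rangle+r\langle g_j-\nabla f(w),g_j\rangle .$$

*Part 1.* The first term has nonpositive conditional expectation, by unbiasedness of $g_j$ and monotonicity of $\nabla f$. The second is at most $2r$. Hence
$$\|w^j-w(t_j)\|^2+2\sum_{i\ge j}\eta_i^2$$
is a nonnegative supermartingale whenever the sum is finite. The maximal inequality gives the claim.

*Part 2.* Now $g_j=\nabla f(w^j)$, and $f$ is $\frac14$-smooth. Smoothness and convexity give
$$f(\bar w)\le f(w)+\langle g_j,\bar w-w\rangle+\frac{r^2}8\|g_j\|^2,\qquad f(w)\le f(\bar w)+\langle\nabla f(w),w-\bar w\rangle .$$
Adding these yields $\frac{d}{dr}\frac12\|\bar w-w\|^2\le r^2\|g_j\|^2/8$. For $\eta\le4$, the descent lemma gives $\sum_j\eta\|g_j\|^2\le2\log2$. Therefore
$$\|\bar w-w\|^2\le\frac{\eta^2\log2}6\le\frac{\eta^2}4 .\qquad∎$$
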